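\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Computing Extreme VaR and CVaR of Single-Name Option Books under Gaussian Dependence:\\ the Exponent $(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crude Monte Carlo needs of the order of $1/(1-\alpha)$ scenarios to compute the Value-at-Risk (VaR) or the Conditional Value-at-Risk (CVaR) at level $\alpha$, and importance sampling by translation may do no better. We consider Gaussian risk factors whose correlation matrix has condition number at most $\kappa$, and set $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We construct an unbiased regenerative estimator which only requires computing and sampling the tail under \emph{independent} factors. For every Borel tail event of probability $1-\alpha$, in every dimension, it divides the second moment of every square integrable tail functional by at least $(1-\alpha)^{\omega-1+o(1)}$. For books of long and short single-name options, this gives approximations of VaR and CVaR in time $(1-\alpha)^{-\omega-o(1)}$ times a polynomial in the input size, the payoff scale and the inverse accuracy. The exponent $\omega$ is exactly optimal among methods that see a general loss only through its values and through approximate solutions of tail problems with independent factors. For explicitly given books it is optimal up to an absolute constant factor under the Gap Exponential Time Hypothesis. With no bound on $\kappa$, the Strong Exponential Time Hypothesis excludes every exponent below that of crude Monte Carlo.
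\end{abstract}

\section{Introduction}

The VaR and the CVaR of a portfolio at level $\alpha$ depend on an event of probability $p=1-\alpha$. A crude simulation sees this event once in $1/p$ draws, and importance sampling (IS) is the usual remedy. Bardou, Frikha and Pag\`es \cite{bfp} set out to make this remedy automatic for large nonlinear portfolios. They compute both risk measures by one Robbins-Monro (RM) recursion and, following \cite{lp}, learn along the way the best translation of the risk factors. Their test cases are books of calls, puts and spread options driven by a Gaussian vector, on which they observe large variance reductions. Their approach has since been extended to other parametric families and to optimization \cite{hjlf,avlj}.

These results say that one can do asymptotically as well as the best member of a given family. They do not say that this member is any good. For a loss which is an even function of the factors, the best translation is zero. Changes of measure suggested by large deviations can even increase the variance \cite{gw}, and adaptive schemes can miss a part of the tail without any warning \cite{arief}. The known efficiency guarantees rely on a quadratic loss \cite{ghs}, on the geometry near a most likely point (see \cite{wkt} for recent work in high dimension), or on asymptotics in which a factor structure is held fixed \cite{gl,gks}. The question behind \cite{bfp} therefore remains. \emph{Is there a method which beats the cost $1/p$ on every book of options, whatever the strikes, the signs of the positions and the number of assets, and if so by how much?}

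In this article we answer it for options written on one asset each. The answer depends on the conditioning of the factors. Let $X\sim\N(0,\Sigma)$ and suppose that $D\preceq\Sigma\preceq\kappa D$ for a positive diagonal matrix $D$. The condition number of the correlation matrix is always an admissible $\kappa$. Put
\begin{equation}\label{omega}
\omega=\omega(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
We show that the cost $p^{-1}$ can always be replaced by $p^{-\omega-o(1)}$, up to a polynomial factor. Thus the exponent is $0.17$ for $\kappa=2$, $1/3$ for $\kappa=4$ and $1/2$ for $\kappa=9$. Normal and lognormal prices are covered, and so are digital payoffs, hence Gaussian copula credit portfolios. A few dominant market factors can be left out of $\kappa$, at an explicit price. To our knowledge, no exponent below $1$ was known for this class of portfolios.

The method starts from the classical decomposition $X=Z+W$, where $W\sim\N(0,D)$ has independent coordinates. Given $Z$, the loss is a sum of independent terms, and its tail is easy to compute and to sample. The difficulty is to find the values of $Z$ that matter, which may form exponentially many separate regions. We do not try to locate them. We alternate between drawing $X$ in the tail given $Z$ and drawing $Z$ given $X$, and we stop with probability $p/(p+g(Z))$, where $g(Z)$ is the conditional tail probability. The sum of a function along this excursion is an unbiased estimator of its tail expectation. The main point is that Borell's noise stability theorem bounds the spectral gap of the stopped chain from below, \emph{uniformly over all Borel tail sets and all dimensions}. An event at $s$ standard deviations then costs no more steps, up to an absolute constant, than crude simulation of an event at $s\sqrt\omega$ standard deviations.

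Several ingredients are borrowed. Conditioning on common factors is standard in credit risk \cite{asb,gl}, and a related splitting of a Gaussian interaction is used for spin systems in \cite{bb}. The alternating chain is a Gibbs sampler of the kind now called proximal \cite{lst}. The stopping rule combines a defensive mixture \cite{hest} with regeneration at an artificial atom \cite{bk}. The passage from sets to functions is the level set argument of capacity theory \cite{mazya}. What is new is the uniform bound on the gap, the exponent which results from it, and its optimality.

We prove optimality in three senses. First, consider all algorithms which may evaluate an otherwise unknown loss, and may ask for samples and approximate probabilities of its tail under product laws. For them the best exponent is exactly $\omega(\kappa)$. Second, under Gap-ETH, no algorithm of any kind achieves an exponent below $c_0\,\omega(\kappa)$, where $c_0>0$ is absolute, even for one short straddle per asset. Third, under SETH and without a bound on $\kappa$, the exponent $1$ cannot be improved. The last two statements are conditional, and they determine the best exponent for explicit books only up to the factor $c_0$.

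\bigskip
The article proceeds as follows. Section 2 introduces the sampler, bounds its variance and inserts it in the VaR-CVaR recursion of \cite{bfp}. Section 3 derives the algorithm for option books. Section 4 contains the lower bounds. Section 5 treats dominant factors and gives numerical values of the guaranteed gain.

\medskip
\noindent{\bf Notations:} $\bullet$ $p=1-\alpha$ and $\ell=\log(1/p)$. We always assume $p\le1/4$.

\noindent$\bullet$ $\bPhi$ is the standard normal tail function, $x_+=\max(x,0)$, and $\preceq$ is the order of quadratic forms.

\noindent$\bullet$ $\beta=\beta(p):=\bPhi\big(\sqrt\omega\;\bPhi^{-1}(p)\big)$. The bounds $e^{-t^2/2}/(\sqrt{2\pi}(1+t))\le\bPhi(t)\le e^{-t^2/2}$, $t\ge0$, give
\begin{equation}\label{beta}
\beta\ge\frac{p^{\omega}}{6\sqrt\ell}.
\end{equation}

\section{VaR and CVaR using a regenerative conditional sampler}

The loss is $\varphi(X)$, where $X\sim\N(0,\Sigma)$ and $\varphi:\R^d\to\R$ is Borel. We set $\VaR_\alpha=\inf\{\xi:\P(\varphi(X)>\xi)\le p\}$. For an integrable loss (see \cite{ru}),
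\begin{equation}\label{cvar}
\CVaR_\alpha=\frac1p\int_\alpha^1\VaR_u\,du=\min_\xi V(\xi),\qquad V(\xi):=\xi+\frac1p\,\E[(\varphi(X)-\xi)_+],
\end{equation}
and the minimum is attained at $\VaR_\alpha$. Our assumption on the dependence is
\[
D\preceq\Sigma\preceq\kappa D\quad\text{for a positive definite matrix }D. \tag*{$(A)_\kappa$}
\]
In this section $D$ need not be diagonal. We write $X=Z+W$, with $Z\sim\N(0,\Sigma-D)$ and $W\sim\N(0,D)$ independent. The law of $X$ given $Z=z$ is $\N(z,D)$, and the law of $Z$ given $X=x$ is
\begin{equation}\label{back}
\N\big(x-D\Sigma^{-1}x,\;D-D\Sigma^{-1}D\big).
\end{equation}
For a Borel set $B$ we put $g_B(z):=\P(z+W\in B)$.

\subsection{An isoperimetric estimate}

We rely on the following theorem of \cite{borell}.

\begin{thm}[Borell]\label{thm:borell}
Let $U,U'$ be independent standard Gaussian vectors in $\R^n$, let $0<\rho<1$ and $Y=\rho U+\sqrt{1-\rho^2}\,U'$. If $B$ and $H$ are Borel sets with $\P(Y\in B)=\bPhi(s)$ and $\P(U\in H)=\bPhi(t)$, then $\P(Y\in B,\,U\in H)\le\P(Y_1>s,\,U_1>t)$.
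\end{thm}

It implies that the conditional probability of a rare event cannot be too concentrated.

\begin{lem}\label{lem:iso}
Assume $(A)_\kappa$. For all Borel sets $B,H\subset\R^d$,
\begin{equation}\label{iso}
\P(X\in B,\ Z\notin H)+p\,\P(Z\in H)\ \ge\ \beta\,\min\Big(p,\ \frac{\P(X\in B)}2\Big).
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
The left side equals $\E[g_B(Z)\one_{H^c}(Z)+p\one_H(Z)]$. Its minimum over $H$ is
\[
I(B):=\E\big[\min(g_B(Z),p)\big],
\]
and we have to bound $I(B)$ from below. Put $b=\P(X\in B)$. If $\kappa=1$, then $I(B)=\min(b,p)$ and there is nothing to prove. Let $\kappa>1$.

\smallskip
\noindent\emph{Step 1: $D=\Sigma/\kappa$ and $b\ge p$.} Since $I$ is monotone, we may assume $b=p=\bPhi(s)$. After linear changes of variables, $(X,Z)$ is the pair $(Y,U)$ of Theorem~\ref{thm:borell}, with $\rho^2=1-\tau^2$ and $\tau=\kappa^{-1/2}$. By that theorem, the left side of \eqref{iso} does not increase when $B$ and $H$ are replaced by parallel half-spaces of the same probabilities. Hence
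\[
I(B)\ \ge\ \E\Big[\min\Big(\bPhi\Big(\frac{s-\rho U_1}{\tau}\Big),\,p\Big)\Big]\ \ge\ p\,\P\Big(U_1\ge\frac{1-\tau}{\rho}\,s\Big)=p\beta,
\]
because $(1-\tau)^2/\rho^2=(1-\tau)/(1+\tau)=\omega$.

\smallskip
\noindent\emph{Step 2: $D=\Sigma/\kappa$ and $0<b<p$.} Let $m=\lfloor 2p/b\rfloor\ge2$, so that $mb\ge4p/3$. Take $m$ independent copies $(X^j,Z^j)$ of $(X,Z)$. The event that some $X^j$ belongs to $B$ has probability at least $1-e^{-4p/3}\ge p$. Its conditional probability given $(Z^1,\dots,Z^m)$ is at most $\sum_jg_B(Z^j)$. The function $\min(\cdot,p)$ is subadditive on $\R_+$, so Step 1 in dimension $md$ gives $p\beta\le mI(B)$. Thus $I(B)\ge\beta b/2$.

\smallskip
\noindent\emph{Step 3: general $D$.} Since $\Sigma/\kappa\preceq D$, we can write $W=W'+W''$ with independent centered Gaussian terms and $W'\sim\N(0,\Sigma/\kappa)$. Then $g_B(Z)=\E[g'_B(Z+W'')\,|\,Z]$, where $g_B'(z)=\P(z+W'\in B)$. Jensen's inequality gives $I(B)\ge\E[\min(g'_B(Z+W''),p)]$, and the first two steps apply to this last quantity.
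\end{proof}

\subsection{The sampler and its variance}

Let $A$ be a Borel set, typically $\{\varphi>\xi\}$, and let $g=g_A$. An \emph{excursion in $A$} is the sequence $X_1,\dots,X_T$, possibly empty, produced as follows.

\medskip
\noindent$\rhd$ Draw $Z_0\sim\N(0,\Sigma-D)$.

\noindent$\rhd$ For $k=1,2,\dots$, perform the following \emph{step}:
\begin{enumerate}
\item with probability $p/(p+g(Z_{k-1}))$, set $T=k-1$ and stop;
\item otherwise draw $X_k$ from $\N(Z_{k-1},D)$ conditioned on $A$;
\item draw $Z_k$ from \eqref{back} with $x=X_k$.
\end{enumerate}
There is no parameter to learn. For a Borel function $F$ we put $R(F):=\sum_{k=1}^TF(X_k)$, so that $R(1)=T$.

\begin{thm}[Dimension-free variance reduction]\label{thm:main}
Assume $(A)_\kappa$. Let $A$ be any Borel set, and put
\[
\mu:=\frac{\P(X\in A)}p,\qquad\delta:=\frac{\beta}{2\max(2,\mu)}.
\]
Then $\P(T\ge k)\le\mu(1-\delta)^{k-1}$ for $k\ge1$. If $F(X)\one_A(X)\in L^2(\P)$, then
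\begin{equation}\label{moments}
\E[R(F)]=\frac1p\,\E[F(X)\one_A(X)],\qquad
\E[R(F)^2]\le\frac{2}{\delta p}\,\E[F(X)^2\one_A(X)].
\end{equation}
In particular, when $\mu\le2$, the second moment of $R(F)$ is at most $8p/\beta\le48\sqrt\ell\,p^{1-\omega}$ times that of the crude estimator $F(X)\one_A(X)/p$, and the mean number of steps is $1+\mu\le3$.
\end{thm}

\begin{proof}[\bf Proof]
We may assume $\mu>0$. Consider the Hilbert space of functions on $A$ with inner product $\langle f,f'\rangle=\E[f(X)f'(X)\one_A(X)]$. The stopped chain $(X_k)$ has the sub-Markov transition operator
\[
Kf(x)=\E[h_f(Z)\,|\,X=x],\qquad h_f(Z):=\frac{\E[f(X)\one_A(X)\,|\,Z]}{p+g(Z)}.
\]
We have $\langle f',Kf\rangle=\E[(p+g(Z))h_f(Z)h_{f'}(Z)]$, so $K$ is symmetric and nonnegative. Expanding the square shows that, with $h=h_f$,
\begin{equation}\label{dirichlet}
\langle f,(I-K)f\rangle=\E\big[\one_A(X)(f(X)-h(Z))^2\big]+p\,\E[h(Z)^2].
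\end{equation}

\noindent$\bullet$ \textsl{Spectral gap.} If $B\subset A$, then $\P(X\in B)\le\mu p$, so the right side of \eqref{iso} is at least $2\delta\,\P(X\in B)$. Apply this to $B=A\cap\{f^2>t\}$ and $H=\{2h^2>t\}$, and integrate over $t>0$. We get
\[
2\delta\,\langle f,f\rangle\le\E\big[\one_A(X)\big(f(X)^2-2h(Z)^2\big)_+\big]+2p\,\E[h(Z)^2].
\]
Since $f^2-2h^2\le2(f-h)^2$, the right side is at most twice \eqref{dirichlet}. Therefore $\|K\|\le1-\delta$.

\smallskip
\noindent$\bullet$ \textsl{Mean.} On $\{T\ge1\}$, the density of $X_1$ with respect to the law of $X$ is, at $x\in A$,
\[
\E\Big[\frac1{p+g(Z)}\,\Big|\,X=x\Big]=\frac{1-K1(x)}p .
\]
By symmetry of $K$, the density of $X_k$ on $\{T\ge k\}$ is $K^{k-1}(1-K1)/p$. As $0\le1-K1\le1$ and $\langle1,1\rangle=\mu p$, the bound on $\P(T\ge k)$ follows. The sum of these densities over $k\ge1$ telescopes to $1/p$, which gives the formula for $\E[R(F)]$.

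\smallskip
\noindent$\bullet$ \textsl{Second moment.} Since $|R(F)|\le R(|F|)$, we may assume $F\ge0$. The Markov property and the formula for the mean give
\begin{equation}\label{second}
\E[R(F)^2]=\E\Big[R\Big(F^2+2F\sum_{j\ge1}K^jF\Big)\Big]=\frac1p\Big(\langle F,F\rangle+2\sum_{j\ge1}\langle F,K^jF\rangle\Big).
\end{equation}
This is at most $2\langle F,F\rangle/(\delta p)$. The last assertion follows from \eqref{beta}.
\end{proof}

\noindent\textbf{Remarks:} $\bullet$ The same excursion serves for all functions $F$. It covers the CVaR, the $\Psi$-CVaR of \cite{bfp}, and the contribution of each position to the CVaR.

\noindent$\bullet$ Conditioning alone gains much less. Let $A=\{|u\cdot x|>s\}$ have probability $p$, in a direction such that $u^{T}\Sigma u=\kappa\,u^{T}Du$. Then $\E[g(Z)^2]$ is a bivariate normal tail with correlation $1-1/\kappa$, so that $\E[g(Z)^2]/p^2=p^{-2(\kappa-1)/(2\kappa-1)+o(1)}$. No translation of $Z$ helps, since the second moment is an even convex function of the translation. For $\kappa=2$ this exponent is $2/3$, whereas $\omega\approx0.17$.

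\subsection{The VaR-CVaR recursion driven by excursions}

The basic recursion of \cite{bfp} is driven by $p^{-1}\one_{\{\varphi(X)>\xi\}}$ and $p^{-1}(\varphi(X)-\xi)_+$. By \eqref{moments} we may replace them by $T$ and $R(\varphi-\xi)$ without changing the mean field. Fix $\xi_0\in\R$ and $C_0=0$. At time $n$, run a new excursion in $\{\varphi>\xi_{n-1}\}$, call $T_n$ its length and $R_n$ the value of $R(\varphi-\xi_{n-1})$, and set
\begin{equation}\label{RM}
\left\{\begin{array}{l}
\xi_n=\xi_{n-1}-\gamma_n(1-T_n),\\[3pt]
C_n=C_{n-1}-\frac1n\,(C_{n-1}-\xi_{n-1}-R_n),
\end{array}\right.
\qquad\bar\xi_n:=\frac{\xi_0+\dots+\xi_{n-1}}n .
\end{equation}
The VaR is thus the level at which an excursion has mean length one.

\begin{thm}[Convergence rate of the procedure]\label{thm:clt}
Assume $(A)_\kappa$ and $\varphi(X)\in L^4(\P)$. Suppose that, near $\xi^*=\VaR_\alpha$, the law of $\varphi(X)$ has a positive Lipschitz density $f$. Let $\gamma_n=\gamma_1n^{-a}$ with $\gamma_1>0$ and $1/2<a<1$. Then $(\xi_n,C_n)\to(\VaR_\alpha,\CVaR_\alpha)$ a.s., the average number of steps per iteration tends to $2$ a.s., and
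\[
\sqrt n\,(\bar\xi_n-\VaR_\alpha)\stackrel{\mathcal L}{\longrightarrow}\N(0,\sigma_1^2),\qquad
\sqrt n\,(C_n-\CVaR_\alpha)\stackrel{\mathcal L}{\longrightarrow}\N(0,\sigma_2^2),
\]
where
\[
\sigma_1^2\le\frac{8p}{\alpha\beta}\cdot\frac{\alpha(1-\alpha)}{f(\xi^*)^2},\qquad
\sigma_2^2\le\frac{8p}{\alpha\beta}\cdot\frac{\Var\big((\varphi(X)-\xi^*)_+\big)}{(1-\alpha)^2}.
\]
\end{thm}

In each bound the second factor is the asymptotic variance without IS.

\begin{proof}[\bf Proof]
We control the noise and then follow the averaging argument of \cite{pj}. Put $h(\xi)=1-\P(\varphi(X)>\xi)/p$. Given the past, $1-T_n$ has mean $h(\xi_{n-1})$ and $\xi_{n-1}+R_n$ has mean $V(\xi_{n-1})$.

\smallskip
\noindent$\bullet$ \textsl{Noise.} For every $\xi$ we have $\mu\le1/p$, hence $\delta\ge\beta p/2$. So each moment of $T$ is bounded uniformly in $\xi$. With $F=(\varphi-\xi)_+$, H\"older's inequality gives
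\[
\E[R(F)^3]\le\E[T^2R(F^3)]\le\E[T^9]^{1/4}\,\E[R(F^4)]^{3/4},
\]
which is locally bounded in $\xi$. Extend $K$ by zero to the $L^2$ space of the law of $X$. When $\xi\to\xi^*$, both $\one_A(X)$ and $g(Z)$ converge a.s., so $K$ converges strongly, with norm at most $1-\beta p/2$. By \eqref{second}, the variances of $T$ and $R(F)$ are continuous at $\xi^*$.

\smallskip
\noindent$\bullet$ \textsl{Convergence.} Put $e_n=\xi_n-\xi^*$. Given the past, $e_n^2$ has mean at most
\[
e_{n-1}^2-2\gamma_ne_{n-1}h(\xi_{n-1})+C\gamma_n^2 .
\]
The function $h$ is nondecreasing and vanishes only at $\xi^*$, so the Robbins-Siegmund lemma gives $e_n\to0$ a.s. The strong law for martingales then gives $C_n\to V(\xi^*)$ and $(T_1+\dots+T_n)/n\to1$.

\smallskip
\noindent$\bullet$ \textsl{Rate.} Choose a neighbourhood of $\xi^*$ on which $(\xi-\xi^*)h(\xi)\ge c(\xi-\xi^*)^2$ with $c>0$. Let $\Omega_{m,n}$ be the event that $\xi_m,\dots,\xi_{n-1}$ lie in it. For large $n$, $u_n=\E[e_n^2\one_{\Omega_{m,n}}]$ satisfies $u_n\le(1-2c\gamma_n)u_{n-1}+C\gamma_n^2$, whence $u_n=O(\gamma_n)$. Moreover $\P(\Omega_{m,\infty})\to1$ as $m\to\infty$. Using summation by parts for the second sum, we obtain
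\[
\sum_{k\le n}e_k^2=O_\P(n^{1-a}),\qquad\sum_{k\le n}\frac{e_{k-1}-e_k}{\gamma_k}=O_\P(n^{a/2}).
\]
Both are $o_\P(\sqrt n)$. Now $h(\xi)=p^{-1}f(\xi^*)(\xi-\xi^*)+O((\xi-\xi^*)^2)$ and $V(\xi)-V(\xi^*)=O((\xi-\xi^*)^2)$. Let $\widetilde T_k$ and $\widetilde R_k$ denote $T_k$ and $R_k$ centered conditionally on the past. Summing \eqref{RM} yields
\[
\sqrt n\,(\bar\xi_n-\xi^*)=\frac p{f(\xi^*)\sqrt n}\sum_{k\le n}\widetilde T_k+o_\P(1),\qquad
\sqrt n\,(C_n-V(\xi^*))=\frac1{\sqrt n}\sum_{k\le n}\widetilde R_k+o_\P(1).
\]
The martingale central limit theorem applies by the first part of the proof. At $\xi^*$ we have $\mu=1$, so \eqref{moments} gives $\Var(T)\le8/\beta$ and $\Var(R(F))\le8\E[F(X)^2]/(\beta p)$. Finally $\Var(F(X))\ge\alpha\E[F(X)^2]$ by the Cauchy-Schwarz inequality.
\end{proof}

\section{Design of a procedure for option books}

Theorem~\ref{thm:clt} is asymptotic in $n$ and counts steps. We now bound the total running time, with no initial guess and no regularity assumption on the law of the loss.

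\subsection{Testing one level}

Excursions are long when the level is far below the VaR. In that case we only need to know that the level is too low, so we can interrupt them.

\begin{prop}\label{prop:level}
Assume $(A)_\kappa$ and let $\eta,\pi\in(0,1)$. For any Borel set $A$, the number $\min(2,\P(X\in A)/p)$ can be estimated within $\eta$, with probability at least $1-\pi$, in at most $3\lceil16/(\beta\eta^2\pi)\rceil$ steps.
\end{prop}

\begin{proof}[\bf Proof]
Let $\overline T$ be the mean length of $n=\lceil16/(\beta\eta^2\pi)\rceil$ independent excursions. We return $\min(2,\overline T)$. This takes at most $3n$ steps, since we may stop when the total length reaches $2n$. By \eqref{moments}, $\E[T]=\mu$ and $\Var(T)\le4\max(2,\mu)^2/\beta$. By Chebyshev's inequality, $|\overline T-\mu|\le\frac\eta2\max(2,\mu)$ with probability at least $1-\pi$. If $\mu\le2$ this is the claim. If $\mu>2$ it gives $\overline T\ge2-\eta$.
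\end{proof}

\subsection{The final procedure}

A \emph{book} consists of a covariance matrix $\Sigma$ with $\Sigma_{ii}\le1$ and of a loss
\[
\varphi(x)=\sum_{i=1}^df_i(x_i),\qquad|f_i(x)|\le Me^{|x|},\quad M\ge1 .
\]
Each $f_i$ is specified on finitely many intervals, on each of which it is affine in $x$ or affine in $e^x$. Jumps are allowed. The coefficients are rational, and the endpoints are rational numbers or their logarithms. This includes any long and short positions in calls, puts and digitals on normal or lognormal prices. We denote by $N$ the bit length of the whole input.

For $0<\eps\le1/5$, we call $\widehat\xi$ and $\widehat C$ \emph{$\eps$-approximations} of the VaR and of the CVaR if
\begin{equation}\label{approx}
\VaR_{1-(1+\eps)p}-\eps\le\widehat\xi\le\VaR_{1-(1-\eps)p}+\eps,\qquad|\widehat C-\CVaR_\alpha|\le\eps .
\end{equation}

\begin{thm}[Computation of VaR and CVaR]\label{thm:book}
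There is a randomized algorithm which, given a book, a number $\kappa$ and a diagonal matrix $D$ satisfying $(A)_\kappa$, and given $p$ and $\eps$, returns $\eps$-approximations of the VaR and of the CVaR with probability at least $2/3$, in time
\[
p^{-\omega(\kappa)}\;e^{O(\sqrt\ell)}\;\poly(N,M,1/\eps).
\]
The implied constant and the polynomial are absolute.
\end{thm}

\begin{proof}[\bf Proof]
$\bullet$ \textsl{Rounding.} Let $r=1+\sqrt{2\log(8dM/(\eps p))}$. Then
\[
\sum_{i=1}^dM\,\E\big[e^{|X_i|}\one_{\{|X_i|>r\}}\big]\le2dMe^{-(r-1)^2/2}=\frac{\eps p}4 .
\]
Round $f_i\one_{[-r,r]}$ toward zero to a multiple of $\Delta=\eps/(4d)$, call the result $\tilde f_i$, and let $\tilde\varphi(x)=\sum_i\tilde f_i(x_i)$. We have
\begin{equation}\label{round}
\P\big(|\varphi(X)-\tilde\varphi(X)|>\eps/4\big)\le\eps p/4 .
\end{equation}
By \eqref{cvar}, the CVaR is $1/p$-Lipschitz for the $L^1$ norm and $1$-Lipschitz for the uniform norm. So the CVaRs of $\varphi$ and $\tilde\varphi$ differ by at most $\eps/2$. The loss $\tilde\varphi$ takes its values in the grid $\mathcal G=\Delta\mathbb Z\cap[-L,L]$, where $L$ is $dMe^r$ rounded up to a multiple of $\Delta$. This grid has $e^{O(\sqrt\ell)}\poly(d,M,1/\eps)$ points.

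\smallskip
\noindent$\bullet$ \textsl{One step.} Let $A=\{\tilde\varphi>t\}$. Under $\N(z,D)$ the variables $\tilde f_i(X_i)$ are independent. Each level set of $\tilde f_i$ is a union of $O(N)$ intervals, so their laws are given by differences of values of $\bPhi$. Successive convolutions give the laws of all the partial sums, as in \cite{asb}, and hence $g(z)$. To sample conditionally on $A$, we draw the total conditionally on its exceeding $t$. Using the partial sums, we then draw its terms one at a time in reverse order. Last, we draw each $X_i$ from its normal law restricted to the selected level set. The number of operations is polynomial in $N$ and $|\mathcal G|$.

\smallskip
\noindent$\bullet$ \textsl{Output.} Apply Proposition~\ref{prop:level} to each $t\in\mathcal G$, with $\eta=\eps/(4L)$ and $\pi=1/(4|\mathcal G|)$. With probability at least $3/4$, every resulting estimate $\widehat m(t)$ is within $\eta$ of $\min(2,\P(\tilde\varphi(X)>t)/p)$. Return
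\begin{equation}\label{output}
\widehat\xi=\min\{t\in\mathcal G:\widehat m(t)\le1\},\qquad
\widehat C=-L+\Delta\sum_{t\in\mathcal G,\ t<L}\min(1,\widehat m(t)).
\end{equation}
We have $\P(\tilde\varphi(X)>\widehat\xi)\le(1+\eta)p$ and $\P(\tilde\varphi(X)\ge\widehat\xi)>(1-\eta)p$. With \eqref{round} this gives the first part of \eqref{approx}. By \eqref{cvar}, the CVaR of $\tilde\varphi$ equals $-L+\int_{-L}^L\min(1,\P(\tilde\varphi(X)>t)/p)\,dt$. This is within $2L\eta=\eps/2$ of $\widehat C$, which gives the second part. The bound on the running time follows from \eqref{beta}.

\smallskip
\noindent$\bullet$ \textsl{Precision.} Given $Z_{k-1}=z$, the outcome of a step (stopping, or $X_k$) has a law proportional to $p\,\delta_{\rm stop}+\one_A\,\N(z,D)$, a measure of mass at least $p$. Replacing $z$ by $z'$ therefore changes this law, in total variation, by at most $2/p$ times the distance between $\N(z,D)$ and $\N(z',D)$. So we may round every $Z_k$ to polynomially many bits, and simulate each transition between rounded values with an exponentially small error in total variation. These errors add up along the run, and polynomially many bits keep their sum below $1/12$.
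\end{proof}

\section{Optimality of the exponent}

\subsection{Reduction to independent factors: the exact exponent}

Our procedure uses the structure of the book for one purpose only, which is to solve tail problems with independent factors. We show that this ability cannot be put to better use.

Let $\Sigma$ be known, with $I\preceq\Sigma\preceq\kappa I$, and let $\varphi:\R^d\to[0,1]$ be an unknown Borel function. Fix a precision $\eta>0$ and a finite number $\Lambda\ge1$, which may depend on $p$ and $d$ in any way. An algorithm may make two kinds of \emph{calls}, adaptively and at random.

\smallskip
\noindent$\rhd$ It chooses a point $x$ and receives $\varphi(x)$.

\noindent$\rhd$ It chooses a level $\xi$ and a product law $Q$ on $\R^d$ whose marginal densities have total variation at most $\Lambda$. It receives a number within relative error $\eta$ of $Q(\varphi>\xi)$ and, if this is positive, a sample from $Q(\,\cdot\,|\,\varphi>\xi)$.

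\smallskip
Other computations are free. The bound $\Lambda$ only limits the resolution of $Q$, and $\N(z,I)$ is always allowed. Let $n^*(p)$ be the least number of calls which suffices to return an $\eps$-approximation of the VaR with probability at least $2/3$, for all $d$, $\Sigma$, $\varphi$ and all admissible answers.

\begin{thm}[Minimax number of calls]\label{thm:oracle}
Fix $\kappa>1$, $0<\eps\le1/5$ and $0<\eta\le\eps/12$. As $p\to0$,
\[
n^*(p)=p^{-\omega(\kappa)+o(1)} .
\]
The same holds for the CVaR. The lower bound already holds in dimension $O(\ell^8)$.
\end{thm}

For the lower bound we hide a random cap, as in oracle lower bounds for convex bodies \cite{radii}.

\begin{proof}[\bf Proof]
$\bullet$ \textsl{Upper bound.} With $D=I$, a step is one call. The error on $g$ only affects the stopping rule. By using the same chain and the same uniform variables, we can place the length of an excursion between the lengths of two exact excursions, in which $p$ is replaced by $p/(1-\eta)$ and $p/(1+\eta)$. The proof of Proposition~\ref{prop:level}, applied to both, gives $\min(2,\mu)$ within $3\eta\le\eps/4$. We round $\varphi$ upward to a grid of mesh at most $\eps/4$, which does not change the events $\{\varphi>t\}$ for $t$ in the grid, and conclude by \eqref{output} with $L=1$.

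\smallskip
\noindent$\bullet$ \textsl{The hard instances.} Let $d=2\lceil\ell^8\rceil$. Let $\Sigma$ be block diagonal, with $2\times2$ blocks having eigenvalue $\kappa$ on $(1,1)$ and $1$ on $(1,-1)$. Put
\[
S_\pm(x)=\frac1d\sum_{j=1}^{d/2}(x_{2j-1}\pm x_{2j})^2,\qquad
G=\Big\{x\in[-\ell,\ell]^d:\ S_+(x)\le\kappa+\frac1\ell,\ S_-(x)\le1+\frac1\ell\Big\}.
\]
Normal and chi-square tail bounds give $\P(X\notin G)=o(p)$. Let $u$ be the random unit vector with $u_{2j-1}=u_{2j}=\pm d^{-1/2}$, the signs being independent and uniform. Define
\[
B_u=G\cap\{x:\ u\cdot x\ge a\sqrt\kappa\},\qquad a=\bPhi^{-1}(3p).
\]
Then $a^2=(2+o(1))\ell$ and, for small $p$, $\P(X\in B_u)\ge2p$.

Let $A_0$ be the set where the fractional part of $12\Lambda x_1/p$ is at most $p/3$. As a function of $x_1$, $\one_{A_0}-p/3$ has a primitive bounded by $p/(12\Lambda)$. Integration by parts gives $p/4\le Q(A_0)\le5p/12$ for every allowed $Q$, and also for the law of $X$. We compare the losses $\varphi_0=\one_{A_0}$ and $\varphi_u=\one_{A_0\cup B_u}$. An $\eps$-approximation of either risk measure is at most $5/12+1/5$ for $\varphi_0$, and at least $4/5$ for $\varphi_u$.

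\smallskip
\noindent$\bullet$ \textsl{A product law seldom sees $B_u$.} We claim that, uniformly over all product laws $Q$, including point masses,
\begin{equation}\label{claim}
\E_u\Big[\min\Big(1,\frac{Q(B_u)}p\Big)\Big]\le p^{\omega-o(1)} .
\end{equation}
This is clear if $Q(G)\le p^2$. Otherwise, conditioning $Q$ on $[-\ell,\ell]^d$ preserves the product form and does not decrease $Q(G)$ or $Q(B_u)$. So we may assume that $Q$ is supported by this cube. Let $m$ be its mean, and let $v$ be the average of its $d$ marginal variances. By independence, $\E_Q[S_\pm]=S_\pm(m)+v$. Hoeffding's inequality gives $Q(S_\pm\le\E_Q[S_\pm]-1/\ell)\le\exp(-d/(4\ell^6))<p^2$ for small $p$. Since $Q(G)>p^2$, it follows that
\begin{equation}\label{constraint}
v\le1+2/\ell,\qquad S_+(m)\le\kappa-v+2/\ell .
\end{equation}
The terms $au_i(x_i-m_i)$ are independent, centered and uniformly $o(1)$ under $Q$, and their variances add up to $a^2v$. Chernoff's bound therefore gives
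\[
Q(B_u)\le\exp\Big(-a^2\sqrt\kappa+a\,u\cdot m+(1+o(1))\frac{a^2v}2\Big).
\]
Also $\E_u[e^{t\,u\cdot m}]\le e^{t^2S_+(m)/2}$ for all $t$. Take $\theta=1/(\sqrt\kappa+1)$ and use $\min(1,y)\le y^\theta$. By \eqref{constraint}, the logarithm of the left side of \eqref{claim} is at most
\[
\ell\,\big(\theta-2\theta\sqrt\kappa+\theta v+\theta^2(\kappa-v)+o(1)\big).
\]
The bracket increases with $v$. At $v=1$ it equals $-2\theta(\sqrt\kappa-1)+\theta^2(\kappa-1)+o(1)=-\omega+o(1)$. This proves \eqref{claim}.

\smallskip
\noindent$\bullet$ \textsl{Coupling.} Run an algorithm making $n$ calls on $\varphi_0$, with exact answers. Its calls are independent of $u$. Run it in parallel on $\varphi_u$. Only the levels $\xi\in[0,1)$ can distinguish the two losses. If $Q(B_u)\le\eta Q(A_0)$, then $Q(A_0)$ is an admissible answer for $\varphi_u$, and we give this answer. The two samples can then be made equal, except with probability $Q(B_u)/Q(A_0)$. In every case, a call separates the two runs with probability at most
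\[
\min\Big(1,\frac{Q(B_u)}{\eta Q(A_0)}\Big)\le\frac4\eta\min\Big(1,\frac{Q(B_u)}p\Big).
\]
The right side, with $Q=\delta_x$, also bounds the probability that an evaluation at $x$ separates them. By \eqref{claim}, the outputs differ with probability at most $(4n/\eta)\,p^{\omega-o(1)}$. For a correct algorithm they differ with probability at least $1/3$.
\end{proof}

\subsection{Explicit books: conditional lower bounds}

The losses in the preceding proof are not books, and an algorithm which reads a book is not restricted to calls. To bound all algorithms we use two standard hypotheses, in their versions for randomized algorithms.

\smallskip
\noindent$\rhd$ \textbf{SETH} \cite{ip}. For every $c<1$ there is a $k$ such that $k$-SAT with $n$ variables cannot be decided in time $O(2^{cn})$.

\noindent$\rhd$ \textbf{Gap-ETH} \cite{dinur,mr}. For some $c>0$, no algorithm running in time $O(2^{cn})$ distinguishes satisfiable $3$-SAT formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a fraction $c$ of the clauses.

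\smallskip
By the linear size reductions of \cite{py}, Gap-ETH implies the following. There are constants $q\in\mathbb N$ and $\gamma,c_1>0$ such that, given an integer $k$ and a graph with $n$ vertices and degrees at most $q$, one cannot distinguish in time $O(2^{c_1n})$ whether its maximum cut is at least $k$ or at most $k-\gamma n$.

\begin{thm}[Hardness]\label{thm:hard}
Consider the problem of returning, with probability at least $2/3$, a $\frac15$-approximation of the VaR of a book, or one of its CVaR.
\begin{itemize}
\item[(a)] Under Gap-ETH there is an absolute constant $c_0>0$ such that, for every rational $\kappa>1$, the problem cannot be solved in time $p^{-c_0\omega(\kappa)}\poly(N)$ for the loss $\varphi(x)=\sum_i|x_i|$ and all correlation matrices with condition number at most $\kappa$.
\item[(b)] Under SETH there is no $c<1$ for which it can be solved in time $p^{-c}\poly(N,M)$ for all books with continuous piecewise affine $f_i$ and an arbitrary, possibly singular, covariance matrix.
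\end{itemize}
\end{thm}

\begin{proof}[\bf Proof]
For both risk measures, a correct output lies between $\VaR_{1-2p}-\frac15$ and $\CVaR_{1-p/2}+\frac15$.

\smallskip
\noindent(a) Take a graph as above, with $m$ edges, adjacency matrix $J$ and maximum cut $k^*$. We may assume $m/2\le k\le m$. Put $b=(\kappa-1)/(\kappa+1)\ge\omega$ and $\Sigma=I-(b/q)J$. The spectrum of $\Sigma$ lies in $[1-b,1+b]$, so its condition number is at most $\kappa$. We have $\varphi(X)=\max_{y\in\{-1,1\}^n}y\cdot X$, and the largest variance among these $2^n$ variables is
\[
v=n+\frac bq(4k^*-2m).
\]
Let $v_1\in[n,2n]$ be the same expression with $k$ in place of $k^*$, and let $\theta=2b\gamma/q$. In the two cases to be distinguished, $v\ge v_1$ and $v\le(1-\theta)v_1$ respectively.

Keeping only the best $y$ gives $\VaR_{1-2p}\ge\sqrt v\;\bPhi^{-1}(2p)=(1-o(1))\sqrt{2v\ell}$. In the other direction, $\E[e^{t\varphi(X)}]\le2^ne^{t^2v/2}$, so Jensen's inequality in \eqref{cvar} gives
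\[
\CVaR_{1-p/2}\le\inf_{t>0}\frac1t\log\frac{2\,\E[e^{t\varphi(X)}]}p\le\sqrt{2v\big(\ell+(n+1)\log2\big)} .
\]
Take $p=2^{-\lceil2n/\theta\rceil}$ and let $n\to\infty$. The output, divided by $\sqrt{2v_1\ell}$, is at least $1-o(1)$ in the first case. It is at most $\sqrt{(1-\theta)(1+\theta/2)}+o(1)$ in the second. So the cases are distinguished, in time $2^{c_0qn/\gamma}\poly(n)$. This is impossible if $c_0<c_1\gamma/q$.

\smallskip
\noindent(b) Fix $k$ and take a $k$-SAT formula with $n$ variables and $m=O(n^k)$ clauses. Put $s=n^3$. Let $h(x)$ be the probability that a binomial variable with parameters $s$ and $(1+\sin x)/2$ exceeds $s/2$. This is a trigonometric polynomial of degree at most $s$. By Hoeffding's inequality,
\[
|h(x)-\one_{\{\sin x>0\}}|\le e^{-n/2}\quad\text{whenever }|\sin x|\ge1/n .
\]
For $y\in\R^n$, let $U(y)$ be the expected number of violated clauses when the variables are set to true independently, with probabilities $h(y_i)$. Let $Y\sim\N(0,I_n)$.

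If the formula is unsatisfiable, then $U\ge1$ everywhere. If it is satisfiable, fix a satisfying assignment. With probability $(1/2-O(1/n))^n$, which is of order $2^{-n}$, every $\sin Y_i$ has modulus at least $1/n$ and the sign prescribed by this assignment. On that event $U(Y)\le me^{-n/2}$.

Each clause contributes to $U$ a trigonometric polynomial in at most $k$ variables, bounded by $1$. Hence
\[
U(y)=\sum_{j=1}^da_j\cos(w_j\cdot y+t_j),\qquad d\le m(2s+1)^k,\quad|a_j|\le1,\quad w_j\in\mathbb Z^n,\quad|w_j|\le ks .
\]
Put $X_j=w_j\cdot Y/(ks)$. Choose $f_j$ continuous, piecewise affine, constant on each side of $[-n,n]$, and within $1/(10d)$ of $-a_j\cos(ksx+t_j)$ on that interval. This book has $M=2$ and is constructed in polynomial time. We have $|\varphi|\le2d$, and $|\varphi(X)+U(Y)|\le1/10$ outside an event of probability at most $2de^{-n^2/2}$.

Take $p=2^{-n}/n$ and $n$ large. Then $\VaR_{1-2p}\ge-1/5$ if the formula is satisfiable, and $\CVaR_{1-p/2}\le-4/5$ if it is not. So the output decides $k$-SAT in time $2^{cn}\poly(n)$, for every $k$. This contradicts SETH.
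\end{proof}

\section{An extension and some numerical values}

\subsection{Extension to dominant factors}

Empirical correlation matrices usually have a few very large eigenvalues, due to the market and to sectors. These need not be counted in $\kappa$. Suppose that
\[
X=\Gamma Y+X^\circ,\qquad Y\sim\N(0,I_r),\quad X^\circ\sim\N(0,\Sigma^\circ),\quad D\preceq\Sigma^\circ\preceq\kappa D,
\]
with $Y$ and $X^\circ$ independent. Put
\[
\chi=\det(I_r+\Gamma^TD^{-1}\Gamma)^{1/2},\qquad w(y)=\max(p,e^{-|y|^2/2}),\qquad c_r=\E[1/w(Y)].
\]
Draw $y$ from the radial law with density $1/(c_rw)$ with respect to $\N(0,I_r)$. Run an excursion for the law of $X$ given $Y=y$, with $p$ replaced by $p_y=p/(4w(y))$. Set $R'(F)=\frac{c_r}4R(F)$.

\begin{prop}\label{prop:factors}
We have $1\le c_r\le e\,\ell^{r/2}$. For every Borel set $A$, with $\mu=\P(X\in A)/p$, and every $F$ such that $F(X)\one_A(X)\in L^2(\P)$,
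\[
\E[R'(F)]=\frac1p\,\E[F(X)\one_A(X)],\qquad
\E[R'(F)^2]\le\frac{4c_r\max(1,\chi\mu)}{p\,\beta(p/4)}\,\E[F(X)^2\one_A(X)].
\]
If $D$ is diagonal, Theorem~\ref{thm:book} holds in this model, with the running time multiplied by $\chi\,\ell^{r/2}$.
\end{prop}

\begin{proof}[\bf Proof]
Since $w\le1$, we have $c_r\ge1$. Since $\min(1,t)\le t^{1/\ell}$,
\[
c_r=(2\pi)^{-r/2}\int\min\big(1,e^{\ell-|y|^2/2}\big)\,dy\le e\,\ell^{r/2}.
\]
As $p/4\le p_y\le1/4$, Theorem~\ref{thm:main} applies given $y$, and $\beta(p_y)\ge\beta(p/4)$. Integrating the conditional mean over $y$ gives the first formula.

Given $X$, the vector $Y$ is Gaussian with precision matrix $I_r+\Gamma^T(\Sigma^\circ)^{-1}\Gamma\preceq I_r+\Gamma^TD^{-1}\Gamma$. Its conditional density is therefore at most $(2\pi)^{-r/2}\chi$. This implies $e^{-|y|^2/2}\,\P(X\in A\,|\,Y=y)\le\chi\,\P(X\in A)$, and so
\[
\P(X\in A\,|\,Y=y)/p_y\le4\max(1,\chi\mu).
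\]
Inserting this bound in \eqref{moments} and integrating over $y$ gives the second formula.

Proposition~\ref{prop:level} now holds with $R'(1)$ in place of $T$, with $\beta(p/4)/(c_r\chi)$ in place of $\beta$, and with at most $9n$ steps in place of $3n$. The rest of the proof of Theorem~\ref{thm:book} is unchanged.
\end{proof}

If $r$ is fixed and the entries of $D^{-1/2}\Gamma$ are bounded, then $\chi=O(d^{r/2})$. The extra cost is then polynomial, and the exponent depends only on the residual covariance.

\subsection{Size of the guaranteed gain}

Table~\ref{table} gives the variance reduction ratio $\alpha\beta/(8p)$ of Theorem~\ref{thm:clt}, rounded down. These figures are values of the bound and not results of simulations. They hold for both VaR and CVaR, for every loss covered by that theorem and in every dimension. They compare variances per iteration. An iteration takes two steps on average, and a step costs more than an evaluation of the loss.

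\begin{table}[ht]
\caption{Guaranteed variance reduction ratios}\label{table}
\centering
\begin{tabular}{c c c c c}
\hline\hline
$\kappa$ & $\omega(\kappa)$ & $1-\alpha=10^{-3}$ & $1-\alpha=10^{-6}$ & $1-\alpha=10^{-9}$\\
\hline
2 & 0.172 & 12 & 3\,000 & 800\,000\\
4 & 0.333 & 4.6 & 370 & 33\,000\\
9 & 0.500 & 1.8 & 48 & 1\,300\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

A rare event problem for a Gaussian vector with condition number $\kappa$ reduces to $p^{-\omega(\kappa)+o(1)}$ problems with independent factors, and in general to no fewer. The reduction needs no information on the shape of the tail and leaves the mean field of the VaR-CVaR recursion unchanged. For books of single-name options with bounded $\kappa$, it gives a running time with an exponent strictly below that of crude Monte Carlo. Under SETH, some restriction on the covariance is necessary for such a statement.

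Two questions remain open. The best exponent for explicit books is at most $\omega(\kappa)$ and, under Gap-ETH, at least $c_0\omega(\kappa)$, but we have not determined it. Also, the Gaussian law enters the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:iso}. An analogue of that lemma for other factor models, such as multivariate versions of the normal inverse Gaussian example of \cite{bfp}, would give the corresponding exponents.

\end{document}
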